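\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimax rank-adaptive covariance testing in Ky-Fan norms\\ for an arbitrary spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference between two covariance matrices is often concentrated in an unknown number of directions. The Ky-Fan($k$) norm, the sum of the $k$ largest singular values, is then a natural measure of its size. We determine how large this norm must be for the difference to be detectable from two Gaussian samples. The answer is non-asymptotic and holds, up to constants, for every $k$, every dimension, unequal sample sizes and every baseline spectrum. It has two terms. The first is governed by a Lorentz norm of the eigenvalues and is unavoidable even when the baseline covariance is known. The second matters only when $k$ exceeds both sample sizes, and can make two-sample testing polynomially harder than one-sample testing. A permutation test attains the rate without knowledge of the spectrum. If $k$ is also unknown, the additional cost is a factor $(\log\log k)^{1/4}$, and this factor cannot be improved.
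\end{abstract}

\section{Introduction}

\subsection{Covariance testing in Ky-Fan norms}

Comparisons of gene co-expression between tumor types, or of imaging features between scanners, lead to the problem of testing $H_0:\Sigma_1=\Sigma_2$ for two $p\times p$ covariance matrices. In such studies much of $\Sigma_1-\Sigma_2$ tends to lie in a limited number of directions. For this reason \citet{veitch} proposed rank-adaptive covariance testing (RACT), which computes Ky-Fan($k$) norms of the difference of the sample covariances, aggregates them over $k$, and calibrates by permutation. They proved consistency for bounded spectra, differences bounded away from zero, and $p$ smaller in order than the square root of the sample size.

Two basic questions are left open by that analysis. What is the smallest Ky-Fan($k$) difference that any test can detect? And how much is lost by not knowing $k$?

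\subsection{The role of shared structure}

The answers must depend on what the two groups have in common. In the simulations of \citet{veitch}, a strong block shared by both groups can dominate the leading sample singular values and conceal a change elsewhere. If $\Sigma_2$ were known, such a block could be removed by whitening. When $\Sigma_2$ is unknown and $p$ is large, even its leading eigenvectors may be impossible to estimate. It is then unclear how much of the loss in power belongs to the statistic and how much to the problem. Settling this requires a rate for each spectrum.

\subsection{Literature review}

\citet{lichen} test $H_0$ with an unbiased estimator of the squared Frobenius distance. \citet{ishii} treat strongly spiked spectra, \citet{lam} combine the Frobenius statistic with leading eigenvalues, and \citet{shu} transform the data before studentizing. Optimality theory has centered on an identity or exactly whitened null. \citet{caima} obtain the one-sample Frobenius rate $\sqrt{p/n}$, comment on the spectral norm, and raise the two-sample problem. Power envelopes are given by \citet{onatski} for a spike and by \citet{hansen} for dense alternatives. Ky-Fan norms are not preserved by whitening, so these results do not give the rate at a general spectrum. We know of no earlier result that does.

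Several ideas used below come from other settings. Rates that depend on the whole null distribution were found for discrete identity testing by \citet{valiant}. In discrete closeness testing, heavy symbols conceal changes in light ones \citep{chan,bhatt}, and our second term is a Gaussian analogue of that effect. Iterated logarithms as the price of adaptation go back to \citet{spokoiny}. \citet{hagrass} whiten a two-sample U-statistic with a positive ridge estimated on a separate subsample, and \citet{fromont} analyze sign-flip calibration through Rademacher chaos. The usefulness of a negative ridge in regression was shown by \citet{kobak} and \citet{tsigler}; we use the latter's splitting of the Gram matrix into a head and a tail.

\subsection{Our contributions}

We answer both questions. Theorem~\ref{thm:rate} gives the minimax Ky-Fan($k$) separation for every spectrum. It shows that an unknown baseline costs only a constant as long as $k$ is at most the larger sample size, however large $p$ is, and it quantifies the cost beyond that point. Theorem~\ref{thm:adapt} gives the sharp price of adapting to $k$. As one consequence, when $\tr\Sigma_2\le1$, detecting a small nuclear-norm difference $\epsilon$ takes order $\epsilon^{-2}$ observations if $\Sigma_2$ is known, and order $\epsilon^{-2}+\sqrt p/\epsilon$ per group if it is not.

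Section~\ref{sec:meth} constructs the tests, Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} evaluates them for several spectra, and Section~\ref{sec:disc} discusses their scope. Proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

\subsection{Notation and setup}

We observe independent $X_1^{(1)},\dots,X_n^{(1)}\sim\N_p(0,\Sigma_1)$ and $X_1^{(2)},\dots,X_N^{(2)}\sim\N_p(0,\Sigma_2)$, with the groups labeled so that $n\le N$. We call $\Sigma_2$ the baseline and put $\Delta=\Sigma_1-\Sigma_2$. Unknown means can be removed by differencing disjoint pairs within each group, which halves the sample sizes. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|A\|_{(k)}=\sum_{j\le k}\sigma_j(A)$.

Fix error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. The symbols $c,C,n_0$ denote positive constants that depend at most on $(\alpha,\beta)$ and may change between occurrences. We write $\asymp$ for equality up to such constants.

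\subsection{Whitened statistics}

Let $m=\lfloor n/2\rfloor$ and $R=\lfloor N/8\rfloor$, and let $q=2^L$ be the largest power of two not exceeding $R/16$. Put
\[
\Xi_i=X_i^{(1)}X_i^{(1)\top}-X_i^{(2)}X_i^{(2)\top},\qquad i=1,\dots,m,
\]
and arrange $4R$ of the remaining observations of group 2 as the rows of four $R\times p$ matrices $A_1,\dots,A_4$. The last two provide the pilot quantities
\[
\zeta=\lambda_{\min}(A_3A_3^\top),\qquad
\mu_j=\frac{C_*}{R}\Big\{\sigma_j(A_3A_4^\top)+\frac{\sigma_1(A_3A_4^\top)}{pR}\Big\},\quad j\le q,
\]
where $C_*$ is a sufficiently large universal constant. For each scale $b=0,\dots,L$, define
\[
f_b^2=\sum_{j\le q}\min(\mu_j,\mu_{2^b})^2,\qquad t_b=2^{-b/2}f_b,\qquad y_b=2^{b/2}f_b,
\]
and
\begin{equation}\label{eq:W}
W_b=t_b^{-1}\Big[I_p-A_1^\top\big\{A_1A_1^\top+(Rt_b-\zeta)I_R\big\}^{-1}A_1\Big].
\end{equation}
Define $W_b'$ in the same way from $A_2$. These matrices stand in for $(\Sigma_2+t_bI)^{-1}$, which flattens roughly the $2^b$ strongest directions. The ridge $Rt_b-\zeta$ may be negative. This is deliberate: many small eigenvalues together act on the Gram matrix as a large positive ridge, which $\zeta$ cancels.

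For nonnegative weights $a=(a_0,\dots,a_L)$, let
\begin{equation}\label{eq:T}
T(a)=\frac1{m(m-1)}\sum_{i\ne j}\sum_{b=0}^La_b2^{-b}\tr(\Xi_iW_b\Xi_jW_b').
\end{equation}
We set $T(a)=0$ if one of the matrices $W_b,W_b'$ is undefined. The statistic depends on the data only through inner products of observations.

\subsection{Ky-Fan($k$) weights}

Let $\eta_b=2^{-b}+2^{b-L}$, which is small away from the two ends of the range of scales. For $0\le B\le L$ and $u\ge1$, put
\begin{equation}\label{eq:a}
\bar y_B=\Big(\sum_{b\le B}y_b^{4/3}\Big)^{3/4},\qquad
a_b^{B,u}=\Big(\frac{y_b}{\bar y_B}\Big)^{2/3}1\{b\le B,\ \eta_b\le1/u\}.
\end{equation}
The Ky-Fan($k$) norm corresponds to $B(k)=\min(\lfloor\log_2k\rfloor,L)$. Two further statistics are shared by all $k$. The first, $T_{\rm end}$, is \eqref{eq:T} with $a_b^{\rm end}=\eta_b^{1/2}$, and covers the scales with $\eta_b>1/u$. The second is $T_{\rm tr}=m^{-1}\sum_i\tr\Xi_i$.

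\subsection{Permutation testing}

Exchanging $X_i^{(1)}$ and $X_i^{(2)}$ changes the sign of $\Xi_i$. For any of the statistics above, let $T^\varepsilon$ be its value when each $\Xi_i$ is multiplied by an independent random sign $\varepsilon_i$, and let $\mathsf p[T]=\PP_\varepsilon(T^\varepsilon\ge T)$. The \emph{fixed-$k$ test} rejects when
\[
\min\big\{\mathsf p[T_{\rm tr}],\ \mathsf p[T_{\rm end}],\ \mathsf p[T(a^{B(k),1})]\big\}\le\alpha/3.
\]
With $u_B=1+2\log(B+1)$, the \emph{adaptive test} rejects when
\[
\min\Big\{\mathsf p[T_{\rm tr}],\ \mathsf p[T_{\rm end}],\ \min_{B\le L}e^{u_B}\mathsf p[T(a^{B,u_B})]\Big\}\le\alpha/3.
\]

\section{Theoretical analysis}\label{sec:theory}

\subsection{Null hypothesis $\Sigma_1=\Sigma_2$}

Control of the Type I error does not require normality.

\begin{proposition}\label{prop:level}
If the $n+N$ observations are independent and identically distributed, each of the two tests rejects with probability at most $\alpha$.
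\end{proposition}

\subsection{Alternative hypotheses $\Sigma_1\ne\Sigma_2$}

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, and set $\lambda_j=0$ for $j>p$. Let $\mathcal C(\lambda)$ be the set of nonzero covariance matrices whose $j$th largest eigenvalue is at most $\lambda_j$ for every $j$. The minimax separation $\epsilon_k^*(\lambda)$ is the infimum of those $\epsilon$ for which some possibly randomized test rejects with probability
\[
\le\alpha\ \text{ if }\Sigma_1=\Sigma_2\in\mathcal C(\lambda),\qquad\quad
\ge1-\beta\ \text{ if }\Sigma_2\in\mathcal C(\lambda)\text{ and }\|\Delta\|_{(k)}\ge\epsilon.
\]
There is no other restriction on $\Sigma_1$. The known-baseline separation $\epsilon_k^\circ(\lambda)$ is defined by replacing $\mathcal C(\lambda)$ with a single matrix having eigenvalues $\lambda$. Both are nondecreasing in $k$, and $\epsilon_k^\circ\le\epsilon_k^*$. Define
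\[
h_k=\Big(\sum_{j\le k}j^{1/3}\lambda_j^{4/3}\Big)^{3/4},\qquad F_x=\Big(\sum_{j\ge x}\lambda_j^2\Big)^{1/2},
\]
\[
r_k=\frac{h_k+\sqrt k\,F_k}{\sqrt n},\qquad
M_k(x)=\max_{1\le l\le k}\min\Big\{\sqrt{\frac ln}\,F_x,\ \sum_{j\ge l}\lambda_j\Big\}.
\]

\begin{theorem}\label{thm:rate}
For all $N\ge n\ge n_0$, all $1\le k\le p$ and all $\lambda$, we have $\epsilon_k^\circ(\lambda)\asymp r_k$ and
\begin{equation}\label{eq:main}
c\{r_k+M_k(CN)\}\ \le\ \epsilon_k^*(\lambda)\ \le\ C\{r_k+M_k(cN)\}.
\end{equation}
In particular, $\epsilon_k^*(\lambda)\asymp\epsilon_k^\circ(\lambda)\asymp r_k$ whenever $k\le N$. The upper bound in \eqref{eq:main} is attained by the fixed-$k$ test, which does not use $\lambda$.
\end{theorem}

The two sides of \eqref{eq:main} differ only by constant factors in the radius and in $N$. We call $M_k$ the masking term. Roughly speaking, a test can neutralize order $N$ shared directions, and the remaining ones act as noise of size $F_N$ that can hide changes in much weaker directions. The next result shows how large this effect can be.

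\begin{corollary}\label{cor:trace}
Let $N\ge n\ge n_0$, and replace $\mathcal C(\lambda)$ by the set of all covariance matrices with trace in $(0,1]$. The minimax Ky-Fan($k$) separation is then of order
\[
\frac1{\sqrt n}+\min\Big\{1,\sqrt{\frac k{nN}}\Big\}.
\]
For a known baseline, the worst case over this set is of order $n^{-1/2}$ for all $k$ and $p$.
\end{corollary}

We now turn to unknown $k$.

\begin{theorem}\label{thm:adapt}
Suppose that $N\ge n\ge n_0$ and $\log\log N\le\sqrt n$.
\begin{enumerate}
\item[(i)] For every $\lambda$ and every $\Sigma_2\in\mathcal C(\lambda)$, the adaptive test has power at least $1-\beta$ as soon as
\[
\|\Delta\|_{(k)}\ge C\big[\{\log\log(16k)\}^{1/4}r_k+M_k(cN)\big]\quad\text{for some }k\le p.
\]
\item[(ii)] Let $\Sigma_2$ be known, with eigenvalues $\lambda_j=j^{-3/4}$, and let $K=\min(p,N)\ge C$. For every level-$\alpha$ test there are $k\in[\sqrt K,K]$ and an alternative with $\operatorname{rank}\Delta\le k$ and $\|\Delta\|_{(k)}\ge c(\log\log k)^{1/4}r_k$ at which the power is less than $1-\beta$.
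\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
The lower bound $h_k/\sqrt n$ is proved with differences of rank at most $k$. Hence, if $k\le N$ and $\sqrt kF_k\le Ch_k$, knowing that $\operatorname{rank}\Delta\le k$ does not improve the rate.
\end{remark}

\section{Examples}\label{sec:ex}

We take $k\le N$, so that the rate is $r_k$. For comparison, the statistic of \citet{lichen} has mean $\|\Delta\|_F^2$ and null standard deviation of order $F_1^2/n$. If $\Delta$ has $k$ equal nonzero singular values, these two quantities are of the same order when $\|\Delta\|_{(k)}\asymp\sqrt{k/n}\,F_1$. We call this the Frobenius threshold.

\begin{enumerate}
\item[E1.] (Isotropic): If all $\lambda_j=1$, then $r_k\asymp\sqrt{kp/n}$, which equals the Frobenius threshold. No test improves on its order.
\item[E2.] (SharedFactors): If $w\le k$ eigenvalues equal $\vartheta\ge1$ and the others equal one, then $r_k\asymp(w\vartheta+\sqrt{kp})/\sqrt n$. The Frobenius threshold is of order $(\sqrt{kw}\,\vartheta+\sqrt{kp})/\sqrt n$. For a single pervasive factor ($w=1$, $\vartheta=p$), the optimal test gains a factor $\sqrt k$.
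\item[E3.] (PolynomialDecay): Let $\lambda_j=j^{-\gamma}$. Up to constants depending on $\gamma$, the quantity $\sqrt n\,r_k$ equals $k^{1-\gamma}$ for $1/2<\gamma<1$, $(\log2k)^{3/4}$ for $\gamma=1$, and $1$ for $\gamma>1$. The Frobenius threshold is of order $\sqrt{k/n}$ in all three cases.
\end{enumerate}

\section{Discussion}\label{sec:disc}

The results identify when a Ky-Fan formulation brings a gain in rate. For fixed $k$ the rate is of order $F_1/\sqrt n$ at every spectrum, the same as the Frobenius threshold. Large gains occur when the change is spread over more directions than the dominant shared factors occupy, and our tests obtain them by flattening those factors.

The power guarantees assume normality, and their proof uses the independence and sign symmetry of the principal component scores. Constants have not been optimized, and we make no claim about performance in very small samples, where splitting is costly. Our lower bounds apply to RACT as to any test, but we have not determined the separation rate of RACT itself.

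\appendix
\section*{\centering Appendix}

\section{Proofs of the upper bounds}

\subsection{Proof of Proposition~\ref{prop:level}}

Given $A_1,\dots,A_4$, the $\Xi_i$ are independent and symmetrically distributed. Their joint law is therefore invariant under sign changes, so $\PP(\mathsf p[T]\le x)\le x$ for each statistic. A union bound and $\sum_{B\ge0}e^{-u_B}=\pi^2/(6e)<1$ complete the proof. \hfill$\square$

\subsection{Preliminaries}

In the rest of this section $\lambda$ is the spectrum of $\Sigma_2$ itself. This suffices because $r_k$ and $M_k$ are nondecreasing in each $\lambda_j$. By orthogonal invariance we take $\Sigma_2=\Lambda=\diag(\lambda_j)$. Monotonicity of $\lambda$ gives
\begin{equation}\label{eq:dyadic}
h_k\asymp\Big\{\sum_{2^b\le k}(2^b\lambda_{2^b})^{4/3}\Big\}^{3/4},\qquad \max_{j\le k}j\lambda_j\le Ch_k,\qquad F_1\le h_k+F_k.
\end{equation}
We use four standard facts; see \citet{vershynin} for the first three and \citet[Chapter 5]{janson} for the last. Here the $z_j$ are independent $\N_R(0,I)$ vectors.
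\begin{enumerate}
\item[(G1)] With probability at least $1-2e^{-R}$, $\|\sum_jx_j(z_jz_j^\top-I)\|_\op\le C_1(\sqrt R\|x\|_2+R\|x\|_\infty)$, where $C_1$ is universal. This is Bernstein's inequality applied on a $1/4$-net.
\item[(G2)] With probability at least $1-Ce^{-cR}$, the matrix $(z_1,\dots,z_R)$ has norm at most $3\sqrt R$, and the singular values of $(z_1,\dots,z_q)$ lie in $[\sqrt R/2,3\sqrt R/2]$.
\item[(G3)] If $H$ is symmetric with zero diagonal and $v\ge1$, then $\varepsilon^\top H\varepsilon>C(\sqrt v\|H\|_F+v\|H\|_\op)$ has probability at most $e^{-v}$ (Hanson--Wright).
\item[(G4)] A polynomial $\xi$ of degree at most four in Gaussian variables satisfies $\E\xi^4\le C(\E\xi^2)^2$.
\end{enumerate}
If $p<R$, we append coordinates of variance zero when applying these facts. Put
\[
\tau=\sum_{j>q}\lambda_j,\qquad t_*=\lambda_q+F_q/\sqrt R+\lambda_1/(pR).
\]

\begin{lemma}\label{lem:pilot}
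If $C_*$ is large enough, then with probability at least $1-C/R$,
\begin{equation}\label{eq:pilot}
|\zeta-\tau|\le C_1Rt_*,\qquad(4C_1+8)(\lambda_j+t_*)\le\mu_j\le C(\lambda_j+t_*)\quad(j\le q).
\end{equation}
\end{lemma}

\paragraph{Proof.}
Write $A_3A_3^\top=\sum_j\lambda_jz_jz_j^\top$. The sum of the first $q$ terms is positive semidefinite of rank less than $R$. Thus $\zeta$ lies between the extreme eigenvalues of the sum over $j>q$, and (G1) gives the first claim.

Next write $A_3A_4^\top=Z\Lambda Z'^\top$ with independent standard Gaussian $Z,Z'$, and let $s_j=\sigma_j(Z'\Lambda)$. By Weyl's inequality, $s_j^2$ lies between the extreme eigenvalues of $\sum_{i\ge j}\lambda_i^2z_i'z_i'^\top$. By (G1) and a union bound over $j\le q$,
\[
|s_j^2-F_j^2|\le C_1(\sqrt R\lambda_jF_j+R\lambda_j^2)\le F_j^2/2+CR\lambda_j^2.
\]
Also $s_j^2\ge R\lambda_j^2/4$ by (G2). Hence $s_j^2\asymp R\lambda_j^2+F_j^2\asymp R\lambda_j^2+F_q^2$. Given $Z'$, the singular values of $Z\Lambda Z'^\top$ are those of $Z''\diag(s_1,\dots,s_R)$ for a standard Gaussian $R\times R$ matrix $Z''$. By (G2), the $j$th of them lies in $[\sqrt Rs_j/2,3\sqrt Rs_j]$ for $j\le q$. Therefore $\mu_j/C_*\asymp\lambda_j+t_*$, with universal constants. \hfill$\square$

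\medskip
From now on we condition on $A_3,A_4$ and assume \eqref{eq:pilot}. Define the diagonal matrices $w_b=(\Lambda+t_bI)^{-1}$ and $\pi_b=\Lambda w_b$. Both $f_b$ and $t_b$ are nonincreasing in $b$, and $t_b\ge\mu_{2^b}$. Since $F_q^2\le Rt_*^2\le32qt_*^2\le q\mu_q^2\le f_b^2$,
\begin{equation}\label{eq:pi}
\|\pi_b\|_F^2\le2^b+t_b^{-2}\sum_{j>2^b}\lambda_j^2\le3\cdot2^b.
\end{equation}

\subsection{The estimated whitening matrices}

The matrix $W_b$ need not be positive definite. The next lemma provides entrywise control, which is all we need.

\begin{lemma}\label{lem:W}
Write $W_b=w_b^{1/2}(D_b+O_b)w_b^{1/2}$, where $D_b$ is diagonal and $O_b$ has zero diagonal. Conditionally on an event of probability at least $1-C/R$, the following hold for all $b$. The diagonal entries of $D_b$ lie in $[1/6,6]$, and for fixed matrices $P,Q$,
\begin{equation}\label{eq:O}
\E\{\tr(O_bP)\}^2\le\frac CR\|\pi_b^{1/2}P\pi_b^{1/2}\|_F^2,\qquad
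\E\|PO_bQ\|_F^2\le\frac CR\|P\pi_b^{1/2}\|_F^2\,\|\pi_b^{1/2}Q\|_F^2.
\end{equation}
\end{lemma}

\paragraph{Proof.}
Let $\sqrt{\lambda_j}z_j$ be the columns of $A_1$. Let $\mathcal E$ be the event that the bound on $(z_1,\dots,z_q)$ in (G2) holds, that $\|\sum_{j>q}\lambda_jz_jz_j^\top-\tau I\|_\op\le C_1Rt_*$, and that $\lambda_j\|z_j\|^2\le2Rt_*$ for all $j>q$. Since $\E(\|z_j\|^2-R)^4\le CR^2$, the last requirement fails with probability at most $C\sum_{j>q}\lambda_j^4/(R^2t_*^4)\le C/R$. Thus $\PP(\mathcal E)\ge1-C/R$.

Drop the index $b$. Let $G=A_1A_1^\top+(Rt-\zeta)I$, and for $|J|\le2$ let $G_{-J}=G-A_JA_J^\top$, where $A_J$ consists of the columns in $J$. Because $t\ge(4C_1+8)t_*$, on $\mathcal E$ we have
\begin{equation}\label{eq:G}
\frac{Rt}2I\ \preceq\ G_{-J}\ \preceq\ \frac{3Rt}2I+\sum_{i\le q,\,i\notin J}\lambda_iz_iz_i^\top.
\end{equation}
The Woodbury identity gives $tW_{JJ}=(I+\Psi)^{-1}$ with $\Psi=A_J^\top G_{-J}^{-1}A_J$.

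For $J=\{j\}$ this reads $1/W_{jj}=t+t\lambda_jz_j^\top G_{-j}^{-1}z_j$. If $j>q$, this lies in $[t,2t]$, and $\lambda_j\le t$. If $j\le q$, it is at most $t+9\lambda_j/2$. In that case \eqref{eq:G} also shows that $G_{-j}^{-1}$ dominates $2/(3Rt)$ times the projection orthogonal to $\{z_i:i\le q,i\ne j\}$. The projection of $z_j$ has squared length at least $R/4$, so $1/W_{jj}\ge t+\lambda_j/6$. This proves the claim about $D_b$.

For $J=\{i,j\}$,
\[
|tW_{ij}|=|\Psi_{12}|\det(tW_{JJ})\le|\Psi_{12}|\,t^2W_{ii}W_{jj}.
\]
The event $\{G_{-J}\succeq RtI/2\}$ contains $\mathcal E$, and $G_{-J}$ is independent of $(z_i,z_j)$. Therefore $\E(\Psi_{12}^21_{\mathcal E})\le4\lambda_i\lambda_j/(Rt^2)$, and so $\E(O_{ij}^2\mid\mathcal E)\le C\pi_{ii}\pi_{jj}/R$. Replacing $z_i$ by $-z_i$ preserves $\mathcal E$ and $G$, and negates row and column $i$ of $O$. Hence the entries $O_{ij}$, $i<j$, are centered and uncorrelated given $\mathcal E$. This gives the first bound in \eqref{eq:O}. Applying it to each entry of $POQ$ gives the second. \hfill$\square$

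\subsection{Power of the weighted statistics}

For weights $a$, put $c_b=a_b2^{-b}$ and
\[
\Delta_b=w_b^{1/2}\Delta w_b^{1/2},\quad S_b=\|\Delta_b\|_F^2,\quad \cS(a)=\sum_bc_bS_b,\quad V(a)^2=\sum_{b,b'}c_bc_{b'}\{\tr(\pi_b\pi_{b'})\}^2.
\]

\begin{lemma}\label{lem:scales}
Let $a=a^{B,u}$, or let $a=a^{\rm end}$ and $u=1$. Then $\max_ba_b\le2$, $\sum_ba_b\eta_b\le C/u$ and $V(a)\le C$.
\end{lemma}

\paragraph{Proof.}
The first claim is immediate and the second follows by summing geometric series. By \eqref{eq:pi}, $V(a^{\rm end})\le3\sum_b\eta_b^{1/2}\le C$.

It remains to bound $V(\bar a)$, where $\bar a_b=(y_b/\bar y_B)^{2/3}1\{b\le B\}$ dominates $a_b^{B,u}$ and satisfies $\sum_b\bar a_b^2=1$. Let $b\le b'=b+d\le B$ and $s=b+\lfloor d/2\rfloor$. Considering $\lambda_j\le t_s$ and $\lambda_j>t_s$ separately gives $\pi_b\pi_{b'}\preceq2(t_s/t_b)\pi_s\pi_{b'}+2\pi_b\pi_s$. By \eqref{eq:pi},
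\[
2^{-(b+b')/2}\tr(\pi_b\pi_{b'})\le6(f_s/f_b+2^{-d/4}).
\]
Moreover, $\bar a_b(f_s/f_b)^2\le\bar a_b(f_s/f_b)^{2/3}=2^{-(s-b)/3}\bar a_s$. The $(b,b')$ term of $V(\bar a)^2$ is thus at most $C2^{-d/6}(\bar a_s+\bar a_b)\bar a_{b'}$. Sum over $b$ by Cauchy--Schwarz, and then over $d$. \hfill$\square$

\begin{lemma}\label{lem:power}
Let $(a,u)$ be as in Lemma~\ref{lem:scales}, with $u\le10\sqrt n$ and $n\ge n_0$. If $\cS(a)\ge C\sqrt u/n$, then $\mathsf p[T(a)]\le\alpha e^{-u}/3$ with probability at least $1-\beta/2$.
\end{lemma}

\paragraph{Proof.}
We use fewer than ten events below. Each is given probability at least $1-\beta/20$ by enlarging $C$ and $n_0$. Condition on the events of Lemma~\ref{lem:W} for $A_1$ and $A_2$, which remain independent. Write $\cS=\cS(a)$, $\Omega=\Sigma_1+\Sigma_2$ and $P_b=\Omega^{1/2}w_b^{1/2}$. Then $\Omega_b:=P_b^\top P_b=2\pi_b+\Delta_b$ satisfies
\begin{equation}\label{eq:Om}
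\|\Omega_b\|_\op\le2+\sqrt{S_b},\qquad\|\Omega_b\|_F^2\le C(2^b+S_b),\qquad\{\tr(\pi_b\Omega_b)\}^2\le C2^b(2^b+S_b).
\end{equation}
Let $U_b=\Omega^{1/2}W_b\Omega^{1/2}=P_b(D_b+O_b)P_b^\top$, define $U_b'$ likewise, and put
\begin{align*}
\theta_0&=\sum_bc_b\tr(\Delta W_b\Delta W_b'),&
\theta_1&=\Big\|\sum_bc_b\Omega^{1/2}W_b\Delta W_b'\Omega^{1/2}\Big\|_F,\\
\theta_2&=\Big\|\sum_bc_bU_b\otimes U_b'\Big\|_F,&
\theta_3&=\Big\|\sum_bc_bU_b\otimes U_b'\Big\|_\op.
\end{align*}

\emph{Step 1: bounds on the kernel.} We show that, with the stated probabilities,
\begin{equation}\label{eq:theta}
c\cS\le\theta_0\le C\cS,\quad\theta_1\le C(\sqrt{\cS/u}+\cS),\quad\theta_2\le C(1+\cS),\quad\theta_3\le C(1/u+\cS).
\end{equation}
In $\theta_0$, the term $\tr(\Delta_bD_b\Delta_bD_b')$ lies in $[S_b/36,36S_b]$. By \eqref{eq:O}, each term containing $O_b$ or $O_b'$ has $L^2$ norm at most $CS_b/\sqrt R$. The first bound follows for large $R$. For the other three it suffices, by Markov's inequality, to bound expectations.

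By \eqref{eq:O}, \eqref{eq:Om} and $2^b\le R$, any fixed $Q$ satisfies
\[
\E\|P_b(D_b+O_b)Q\|_F^2\le C\{\|\Omega_b\|_\op+R^{-1}\tr(\pi_b\Omega_b)\}\|Q\|_F^2\le C(1+\sqrt{S_b})\|Q\|_F^2.
\]
Using this for $A_1$ and then for $A_2$ gives $\E\theta_1\le C\sum_bc_b(\sqrt{S_b}+S_b)$. Cauchy--Schwarz and $\sum_bc_b\le\sum_ba_b\eta_b\le C/u$ give the bound on $\theta_1$.

Next, \eqref{eq:O} and \eqref{eq:Om} give
\begin{equation}\label{eq:POP}
\E\|P_bO_bP_b^\top\|_F^2\le C2^{b-L}(2^b+S_b).
\end{equation}
Hence $(\E\|U_b\|_\op)^2\le C(1+2^{2b-L}+S_b)$, so $\E\theta_3\le C\sum_b(a_b\eta_b+c_bS_b)\le C(1/u+\cS)$.

By \eqref{eq:Om} and \eqref{eq:POP}, the terms containing $O_b$ or $O_b'$ contribute at most $C\sum_bc_b2^{(b-L)/2}(2^b+S_b)\le C(1+\cS)$ to $\E\theta_2$. The sum of the remaining terms is positive semidefinite and dominated by $36\sum_bc_b(P_bP_b^\top)^{\otimes2}$. Let $\omega_b$ and $\varpi_b$ be the vectors of decreasingly ordered eigenvalues of $\Omega_b$ and $\pi_b$. By the Hoffman--Wielandt inequality, $e_b=\omega_b-2\varpi_b$ has $\|e_b\|^2\le S_b$. Von Neumann's trace inequality and $\omega_b\omega_b^\top\preceq8\varpi_b\varpi_b^\top+2e_be_b^\top$ give
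\[
\Big\|\sum_bc_b(P_bP_b^\top)^{\otimes2}\Big\|_F\le\Big\|\sum_bc_b\omega_b\omega_b^\top\Big\|_F\le8V(a)+2\cS.
\]
With Lemma~\ref{lem:scales}, this proves \eqref{eq:theta}. We now condition on $A_1,A_2$ satisfying it.

\emph{Step 2: the observed statistic.} The vector $\operatorname{vec}\Xi_i$ has mean $\operatorname{vec}\Delta$ and covariance at most $2\Omega\otimes\Omega$. The statistic $T(a)$ is a U-statistic whose kernel is the bilinear form $\mathcal K=\sum_bc_bW_b\otimes W_b'$. Its mean is $\theta_0$, and by the Hoeffding decomposition its variance is at most $C(\theta_1^2/m+\theta_2^2/m^2)$. Chebyshev's inequality gives
\begin{equation}\label{eq:obs}
T(a)\ge c\cS-C\big(1/n+\sqrt{\cS/n}+\cS/\sqrt n\big).
\end{equation}

\emph{Step 3: the permutation distribution.} Let $H_{ij}=(\operatorname{vec}\Xi_i)^\top\mathcal K\operatorname{vec}\Xi_j$ for $i\ne j$, and $H_{ii}=0$. Let $\Theta$ be the second moment matrix of $\operatorname{vec}\Xi_i$, and put $\mathcal J=\Theta^{1/2}\mathcal K\Theta^{1/2}$. We have $\Theta\preceq\mathcal G\mathcal G^\top$ for $\mathcal G=(\sqrt2\,\Omega^{1/2}\otimes\Omega^{1/2},\ \operatorname{vec}\Delta)$. The singular values of $\mathcal J$ are therefore at most those of $\mathcal G^\top\mathcal K\mathcal G$, whose blocks are controlled by \eqref{eq:theta}. Thus
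\[
\|\mathcal J\|_F\le C(1+\cS),\qquad\|\mathcal J\|_\op\le C(1/u+\cS).
\]
Now $\E H_{12}^2=\|\mathcal J\|_F^2$. In $\tr H^4$, a term with four distinct indices has mean $\tr\mathcal J^4$. There are at most $2m^3$ other nonzero terms, each with mean at most $\E H_{12}^4\le C\|\mathcal J\|_F^4$ by (G4). Hence
\[
\E\tr H^4\le m^4\|\mathcal J\|_\op^2\|\mathcal J\|_F^2+Cm^3\|\mathcal J\|_F^4.
\]
As $m^{-1/4}\le Cu^{-1/2}$, Markov's inequality gives $\|H\|_F\le Cm(1+\cS)$ and $\|H\|_\op\le Cm(u^{-1/2}+\sqrt\cS+\cS)$. Apply (G3) with $v=u+\log(3/\alpha)$. It shows that $T^\varepsilon=\varepsilon^\top H\varepsilon/\{m(m-1)\}$ exceeds
\[
C\big(\sqrt u/n+\sqrt{\cS/n}+\cS/\sqrt n\big)
\]
with $\PP_\varepsilon$-probability at most $\alpha e^{-u}/3$. By \eqref{eq:obs}, $T(a)$ exceeds this value once $n$ and $n\cS/\sqrt u$ are large enough. \hfill$\square$

\subsection{Upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:adapt}}

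Let $B=B(k)$. Take $u=1$ for the fixed-$k$ test and $u=u_B$ for the adaptive test. In the latter case $u\le C\log\log(16k)$, and $\log\log N\le\sqrt n$ ensures $u\le10\sqrt n$.

The statistic $T_{\rm tr}$ has mean $\tr\Delta$ and variance at most $2\|\Omega\|_F^2/m$. Its permutation variance has mean at most $\{2\|\Omega\|_F^2+(\tr\Delta)^2\}/m$. By the Markov and Chebyshev inequalities, it leads to rejection with probability at least $1-\beta/2$ if $\tr\Delta\ge C\|\Omega\|_F/\sqrt n$. In view of Lemmas~\ref{lem:pilot} and~\ref{lem:power}, it now suffices to show that the three inequalities
\begin{equation}\label{eq:small}
\cS(a^{B,u})\le C\sqrt u/n,\qquad\cS(a^{\rm end})\le C/n,\qquad\tr\Delta\le C\|\Omega\|_F/\sqrt n
\end{equation}
together imply $\|\Delta\|_{(k)}\le C\{u^{1/4}r_k+M_k(q/2)\}$. Note that $q/2\ge cN$.

Put $x_b=2^{-b}S_b$. Setting the first $2^b-1$ rows and columns of $\Delta$ to zero is a perturbation of rank at most $2^{b+1}-2$, and $\lambda_j\le t_b$ for $j\ge2^b$. By the Eckart--Young theorem,
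\[
\sum_{j\ge2^{b+1}-1}\sigma_j(\Delta)^2\le4t_b^2S_b=4f_b^2x_b.
\]
Apply Cauchy--Schwarz on each range $2^{b+1}-1\le j\le2^{b+2}-2$ with $b\le B$. Indices $j\le k$ beyond these ranges exist only if $B=L$. For every $l\le k$ we obtain
\begin{equation}\label{eq:kf}
\|\Delta\|_{(l)}\le3\sum_{b\le B}y_b\sqrt{x_b}+2f_L\sqrt{lx_L}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:a}, the scales with $\eta_b\le1/u$ contribute at most $\bar y_B\,\cS(a^{B,u})^{1/2}$ to the sum. Over the other scales $\sum x_b\le\sqrt u\,\cS(a^{\rm end})$, and $\sum_{b\le B}y_b^2\le\bar y_B^2$. So \eqref{eq:small} bounds the sum by $Cu^{1/4}\bar y_B/\sqrt n$. It also gives $x_L\le C/n$, because $\eta_L\ge1$.

By \eqref{eq:pilot} and $q\lambda_q^2\le2^b\lambda_{2^b}^2+F_{2^b}^2$, we have $f_b\le C(2^{b/2}\lambda_{2^b}+F_{2^b}+\lambda_1/\sqrt q)$. Splitting $F_{2^b}$ dyadically gives, for $b\le B$,
\[
y_b\le C\Big(\sum_{s\ge b,\ 2^s\le k}2^{(b-s)/2}\,2^s\lambda_{2^s}+2^{b/2}F_k+2^{(b-L)/2}\lambda_1\Big).
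\]
Young's convolution inequality and \eqref{eq:dyadic} yield $\bar y_B\le C(h_k+\sqrt kF_k)$. Also $f_L=\sqrt q\mu_q\le C(F_{q/2}+\lambda_1/p)$. Thus \eqref{eq:kf} becomes
\begin{equation}\label{eq:kf2}
\|\Delta\|_{(l)}\le C\big(u^{1/4}r_k+\sqrt{l/n}\,F_{q/2}\big),\qquad l\le k.
\end{equation}

Take the largest $l\le k$ with $\sqrt{l/n}\,F_{q/2}\le\sum_{j\ge l}\lambda_j$; the value $l=1$ qualifies. Then $\sqrt{l/n}\,F_{q/2}\le M_k(q/2)$, and if $l=k$ we are done. Otherwise $\sum_{j>l}\lambda_j\le M_k(q/2)$. Since $-\Delta\preceq\Sigma_2$, the $j$th eigenvalue of the negative part $\Delta_-$ is at most $\lambda_j$. Therefore
\[
\|\Delta\|_{(p)}=\tr\Delta+2\tr\Delta_-\le\tr\Delta+2\|\Delta\|_{(l)}+2M_k(q/2).
\]
Finally $\|\Omega\|_F\le2F_1+\|\Delta\|_{(p)}$, so \eqref{eq:dyadic} and \eqref{eq:small} give $\tr\Delta\le Cr_k+\|\Delta\|_{(p)}/2$ for $n\ge n_0$. Combining this with \eqref{eq:kf2} proves the upper bound in \eqref{eq:main} and Theorem~\ref{thm:adapt}(i).

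If $k\le N$, then $\sqrt n\,M_k(cN)\le\sqrt kF_{ck}\le k\lambda_{\lceil ck\rceil}+\sqrt kF_k\le C\sqrt n\,r_k$. When $\Sigma_2$ is known, a second sample of size $\max(n,k)$ can be simulated, which gives $\epsilon_k^\circ\le Cr_k$ for every $k$. \hfill$\square$

\section{Proofs of the lower bounds}

We construct priors on the null and on the alternative for which the laws of the data are at total variation distance less than $1-\alpha-\beta$. No test can then meet both error requirements. Below, ``distance'' means total variation distance, and auxiliary notation is local to each subsection. Let $I_b=\{2^{b-1}+1,\dots,2^b\}$. For $x,x'\in\R^d$, the Mehler kernel is
\[
\mathcal M_\rho(x,x')=(1-\rho^2)^{-d/2}\exp\Big\{\frac{2\rho x^\top x'-\rho^2\|x\|^2-\rho^2\|x'\|^2}{2(1-\rho^2)}\Big\}.
\]
It is the density of two standard Gaussian vectors with coordinatewise correlation $\rho$, relative to two independent ones.

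\subsection{The term $h_k$, and proof of Theorem~\ref{thm:adapt}(ii)}

Here $\Sigma_2=\Lambda=\diag(\lambda_j)$ is known.

\begin{lemma}\label{lem:haar}
Let $O$ be a Haar $r\times r$ orthogonal matrix, $0\le\nu\le n/2$, and $E=\sqrt{\nu/n}\left(\begin{smallmatrix}0&O\\O^\top&0\end{smallmatrix}\right)$. Let $\cL$ be the likelihood ratio of the mixture of $\N(0,I+E)^{\otimes n}$ to $\N(0,I)^{\otimes n}$. Under the latter law, $\E\cL^2\le e^{2\nu^2}$.
\end{lemma}

\paragraph{Proof.}
With $x=\nu/n$ and an independent copy $E'$, Gaussian integration gives
\[
\E\cL^2=\E\det(I-EE')^{-n/2}=\E\det(I-xO)^{-n}.
\]
By Molien's formula, the coefficient of $x^j$ on the right is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $n$ vectors of $\R^r$. These invariants are generated by the $n(n+1)/2$ inner products \citep[Chapter 5]{goodman}. Hence $\E\cL^2\le(1-x^2)^{-n(n+1)/2}\le e^{2\nu^2}$. \hfill$\square$

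\medskip
Let $\Sigma_1=\Lambda^{1/2}(I+E)\Lambda^{1/2}$, where $E$ has an independent block from Lemma~\ref{lem:haar}, with parameter $\nu_b$, on each $I_b$ with $4\le2^b\le k$, and is zero elsewhere. The chi-square divergence from the null is at most $\exp(2\sum_b\nu_b^2)-1$. Also $\operatorname{rank}\Delta\le k$ and
\begin{equation}\label{eq:head}
\|\Delta\|_{(k)}\ge\sum_b2^{b-1}\lambda_{2^b}\sqrt{\nu_b/n}.
\end{equation}
Choose $\nu_b$ proportional to $(2^b\lambda_{2^b})^{2/3}$, with $\sum_b\nu_b^2$ a small constant. The right side of \eqref{eq:head} is then $cn^{-1/2}\{\sum_b(2^b\lambda_{2^b})^{4/3}\}^{3/4}$. Separately, multiplying $\lambda_1$ by $1+c/\sqrt n$ has Kullback--Leibler divergence at most $c^2$, so $\epsilon_k^\circ\ge c\lambda_1/\sqrt n$. By \eqref{eq:dyadic}, $\epsilon_k^\circ\ge ch_k/\sqrt n$.

For Theorem~\ref{thm:adapt}(ii), choose $b$ uniformly among the integers with $\sqrt K\le2^b\le K$, and perturb only $I_b$, with $\nu^2=\frac14\log\log K$. Under the null, the likelihood ratios of different blocks are independent with mean one. The chi-square divergence is thus at most $Ce^{2\nu^2}/\log K=C/\sqrt{\log K}$. For this spectrum $r_k\asymp k^{1/4}/\sqrt n$, so \eqref{eq:head} with $k=2^b$ gives $\|\Delta\|_{(k)}\ge c(\log\log k)^{1/4}r_k$. \hfill$\square$

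\subsection{The term $\sqrt kF_k$}

\begin{lemma}\label{lem:spike}
Let $y,z_1,\dots,z_p$ be independent $\N_n(0,I)$ vectors, let $\varepsilon_j$ be independent random signs, and let $\rho_j\in[0,1]$ and $S=\sum_j\rho_j^2$. The law of $(\sqrt{1-\rho_j}\,z_j+\sqrt{\rho_j}\,\varepsilon_jy)_{j\le p}$ is within distance $CnS$ of the law of $(z_j)_{j\le p}$.
\end{lemma}

\paragraph{Proof.}
We may assume $0<nS\le1/4$. Let $\cL_y$ be the likelihood ratio given $y$. Using $\cosh x\le e^{x^2/2}$ and $-\log(1-x)\le x/(1-x)$, its null inner product with $\cL_{y'}$ is
\[
\prod_j\frac{\mathcal M_{\rho_j}(y,y')+\mathcal M_{-\rho_j}(y,y')}2\le e^\xi,\qquad
\xi=\sum_j\frac{\rho_j^2}{2(1-\rho_j^2)}\Big\{n-\|y\|^2-\|y'\|^2+\frac{(y^\top y')^2}{1-\rho_j^2}\Big\}.
\]
For independent $y,y'$ we have $\E\xi\le nS^2$ and $|\xi|\le S\{n+\|y\|^2+\|y'\|^2+(y^\top y')^2\}$, so that $\E\xi^4\le C(nS)^4$. The event $\mathcal A=\{\|y\|^2\le1/(16S)\}$ has $\PP(\mathcal A^c)\le C(nS)^2$. Let $\mathcal A'$ be the same event for $y'$. Since $y^\top y'$ is $\N(0,\|y\|^2)$ given $y$, we have $\E(e^{2|\xi|}1_{\mathcal A\cap\mathcal A'})\le C$. The inequality $e^\xi\le1+\xi+\xi^2e^{|\xi|}$ and Cauchy--Schwarz now give $\E(e^\xi1_{\mathcal A\cap\mathcal A'})\le1+C(nS)^2$. Thus $\tilde\cL=\E_y(\cL_y1_{\mathcal A})$ satisfies $\E(\tilde\cL-1)^2\le C(nS)^2$. The distance is at most $\E|\tilde\cL-1|+\PP(\mathcal A^c)$. \hfill$\square$

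\medskip
If $F_k^2\le2k\lambda_k^2$, then $\sqrt kF_k\le Ch_k$ and there is nothing more to prove. Otherwise let $D=\diag(\lambda_j^21\{j\ge k\})/F_k^2$, so that $\tr D=1$ and $\|D\|_\op\le1/(2k)$. Let $v_1,\dots,v_k$ be independent copies of the unit vector $D^{1/2}\varepsilon$. Put $\theta=cF_k/\sqrt{nk}$ and
\[
\Sigma_1=\Lambda+\theta\sum_{i\le k}(v_iv_i^\top-D).
\]
For $c\le1/2$ we have $k\theta D\preceq\Lambda/2$, so this is a covariance matrix. If $\Pi$ is the projection on the span of the $v_i$, then $\|\Delta\|_{(k)}\ge\tr(\Pi\Delta)\ge k\theta/2$.

Pass from $\Lambda$ to $\Sigma_1$ one summand at a time. At step $i$, the two data matrices being compared share an independent additive component with conditional row covariance $\Lambda/2-i\theta D+\theta\sum_{i'<i}v_{i'}v_{i'}^\top\succeq0$. Their other components have row covariances $\Lambda/2+\theta D$ and $\Lambda/2+\theta v_iv_i^\top$. After standardizing the nonzero columns, Lemma~\ref{lem:spike} applies with $\rho_j=\theta D_{jj}/(\lambda_j/2+\theta D_{jj})$ and $S\le4\theta^2/F_k^2$. The total distance is at most $Ckn\theta^2/F_k^2=Cc^2$. Hence $\epsilon_k^\circ\ge c\sqrt{k/n}\,F_k$, and we have proved $\epsilon_k^*\ge\epsilon_k^\circ\ge cr_k$. \hfill$\square$

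\subsection{The masking term}

Let $n_+=n+N$. Multiply the $n_+\times p$ pooled data matrix $X$ on the right by a Haar orthogonal matrix. This preserves $\mathcal C(\lambda)$ and $\|\Delta\|_{(k)}$, and the conditional law of the result depends on $X$ only through $XX^\top$. It therefore suffices to compare the laws of the Gram matrix. The key fact is that a large Wishart component hides dependence between two weak columns.

\begin{lemma}\label{lem:mask}
There is a universal $C_0\ge4$ with the following property. Let $d_a\ge C_0n_+$ be finitely many distinct powers of two, let $\ell_a>0$, and put $\cF^2=\sum_ad_a\ell_a^2$. Let $\Gamma=\sum_a\ell_a\Gamma_a$, where the $\Gamma_a$ are independent $n_+\times n_+$ standard Wishart matrices with $2(d_a-1)$ degrees of freedom. Independently of $\Gamma$, let $y_1,y_2$ each have law $\N(0,\diag(v_i))$ with $0\le v_i\le1$. Under $\PP_0$ they are independent. Under $\PP_1$ they coincide on a set $J$ of coordinates and are otherwise independent. If $0<s\le\min_a\ell_a/4$, the two laws of
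\[
\Gamma+s(y_1y_1^\top+y_2y_2^\top)
\]
are within distance $C|J|s^2/\cF^2$.
\end{lemma}

\paragraph{Proof.}
Total variation is lower semicontinuous under weak convergence, so we may assume all $v_i>0$. Put $g_a^2=sd_a\ell_a/\cF^2$. Then
\begin{equation}\label{eq:g}
\sum_a\ell_ag_a^2=s,\qquad\sum_ag_a^2\le\frac14,\qquad\sum_a\frac{g_a^4}{d_a}=\frac{s^2}{\cF^2},\qquad\sum_a\frac1{d_a}\le\frac2{C_0n_+}.
\end{equation}

\emph{Step 1: a Gaussian representation.} Let $Z$ be a standard Gaussian $n_+\times d_a$ matrix and $\omega$ an independent uniform unit vector in $\R^{d_a}$. Given $Z\omega=x$, the matrix $ZZ^\top$ is $xx^\top$ plus a Wishart matrix with $d_a-1$ degrees of freedom. Let $\cL_{a,x}(Z)$ be the density of this conditional law of $Z$ relative to its unconditional law. By Bayes' rule it is also the density of $Z\omega$ at $x$ given $Z$, relative to the standard Gaussian. Computing the joint density of $(Z\omega,Z\omega')$ for an independent copy $\omega'$ gives, for almost all $(x,x')$,
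\[
\E(\cL_{a,x}\cL_{a,x'})=\E\mathcal M_\rho(x,x'),\qquad\rho=\omega^\top\omega'.
\]
Take independent such matrices $Z_{ar}$ for every $a$ and $r=1,2$, and for $e\in\{0,1\}$ put
\[
\cL^e=\E_{(y_1,y_2)\sim\PP_e}\prod_{a,r}\cL_{a,g_ay_r}(Z_{ar}).
\]
Under the density $\cL^e$, the matrix $\sum_{a,r}\ell_aZ_{ar}Z_{ar}^\top$ has the law in the statement. It suffices to prove $\E(\cL^1-\cL^0)^2\le C|J|^2s^4/\cF^4$.

\emph{Step 2: cancellation of the leading term.} Let $\rho_{ar}$ be independent inner products as above, and put
\[
Q_r=\sum_a\frac{g_a^2}{1-\rho_{ar}^2}\begin{pmatrix}\rho_{ar}^2&-\rho_{ar}\\-\rho_{ar}&\rho_{ar}^2\end{pmatrix},\qquad Q=Q_1\oplus Q_2,\qquad\kappa=\|Q\|_\op,\qquad\Upsilon=\prod_{a,r}(1-\rho_{ar}^2)^{-1}.
\]
Integrating over $(y_1,y_2)\sim\PP_e$ and $(y_1',y_2')\sim\PP_{e'}$, one coordinate at a time, gives
\begin{equation}\label{eq:LL}
\E(\cL^e\cL^{e'})=\E\Big(\Upsilon^{n_+/2}\prod_{i\le n_+}\phi_i^{ee'}\Big),\qquad
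\phi_i^{ee'}=\det(I+\Theta_iQ)^{-1/2},\qquad\Theta_i=v_i\begin{pmatrix}I_2&D_i\\D_i&I_2\end{pmatrix},
\end{equation}
where $D_i=\diag(e,e')$ for $i\in J$ and $D_i=0$ otherwise.

By \eqref{eq:g}, $Q\succeq-I/8$. The four eigenvalues of $\Theta_iQ$ are therefore at least $-1/4$. They have modulus at most $2\kappa$ and sum $v_i\tr Q\ge0$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/4$, it follows that $\log\phi_i^{ee'}\le C\min(\kappa^2,1)$. If all $|\rho_{ar}|\le1/2$, then $\kappa\le\max|\rho_{ar}|$. So in all cases $\min(\kappa^2,1)\le4\sum\rho_{ar}^2\le4\log\Upsilon$. The integrand in \eqref{eq:LL} is thus at most $\Upsilon^{C'n_+}$ for a universal integer $C'$.

Let $\tilde Q_{ri}=v_iQ_r(I+v_iQ_r)^{-1}$. The block determinant formula gives $\phi_i^{ee'}/\phi_i^{00}=\det(I-D_i\tilde Q_{1i}D_i\tilde Q_{2i})^{-1/2}$. On the event $|J|\kappa^2\le1/4$, therefore,
\[
\prod_{i\in J}\frac{\phi_i^{ee'}}{\phi_i^{00}}=1+\frac12\sum_{i\in J}\tr(D_i\tilde Q_{1i}D_i\tilde Q_{2i})+O(|J|^2\kappa^4).
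\]
Summing over $e,e'$ with signs $(-1)^{e+e'}$ leaves $\sum_{i\in J}(\tilde Q_{1i})_{12}(\tilde Q_{2i})_{12}+O(|J|^2\kappa^4)$. Negating all $\rho_{a1}$ negates the first term and preserves $\Upsilon$, $\kappa$ and every $\phi_i^{00}$. That term therefore contributes zero to the expectation. On the complementary event, $1\le16|J|^2\kappa^4$. Altogether,
\begin{equation}\label{eq:diff}
\E(\cL^1-\cL^0)^2\le C|J|^2\,\E(\kappa^4\Upsilon^{C'n_+}).
\end{equation}

\emph{Step 3: moments.} In dimension $d$, the variable $1-\rho^2$ is Beta$((d-1)/2,1/2)$. For integers $j$ with $2j+1\le d/2$,
\[
\E(1-\rho^2)^{-j}=\prod_{i=1}^j\Big(1+\frac1{d-1-2i}\Big)\le e^{2j/d}.
\]
For large $C_0$, \eqref{eq:g} now gives $\E\Upsilon^{2C'n_+}\le C$. The variables $\rho/(1-\rho^2)$ and $\rho^2/(1-\rho^2)$ have $L^8$ norms at most $C/\sqrt d$ and $C/d$. The off-diagonal entry of $Q_r$ is a sum of independent symmetric variables. By the Khintchine and Minkowski inequalities, its $L^8$ norm is at most $C(\sum_ag_a^4/d_a)^{1/2}=Cs/\cF$. The diagonal entries have $L^8$ norm at most $C\sum_ag_a^2/d_a\le Cs/\cF$, by Cauchy--Schwarz. Thus $\E\kappa^8\le C(s/\cF)^8$, and Cauchy--Schwarz in \eqref{eq:diff} completes the proof. \hfill$\square$

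\paragraph{Completion of the proof of Theorem~\ref{thm:rate}.}
Let $x$ be the smallest power of two that is at least $8C_0n_+$, so that $x\le CN$. Fix $l\le k$ with $\mu=\min\{\sqrt{l/n}\,F_x,\sum_{j\ge l}\lambda_j\}>0$. We must show $\epsilon_k^*\ge c\mu$. Let $l_0$ be the power of two in $(l/2,l]$. If $F_{l_0}\ge F_x/2$, then $\mu\le3r_{l_0}\le C\epsilon_k^*$. Assume therefore that $F_{l_0}<F_x/2$, so that $l_0>x$. Put $\theta=c_1\mu/l$ for a small $c_1\le1/8$. Then $nl\theta^2\le c_1^2F_x^2$. All covariance matrices below are diagonal, and unspecified variances are zero.

\emph{The shared component.} We have $\sum_{x\le2^b<l_0}2^b\lambda_{2^b}^2\ge3F_x^2/4$. The terms with $\lambda_{2^b}<4\theta$ contribute at most $16l\theta^2\le F_x^2/4$. For each other $b$ in this range, put $d_b=2^{b-3}$ and $\ell_b=\lambda_{2^b}$, and give $2(d_b-1)$ coordinates of $I_b$ the variance $\ell_b$ in both groups. These coordinates contribute to the Gram matrix a term $\Gamma$ as in Lemma~\ref{lem:mask}, with $\cF^2\ge F_x^2/16$. The lemma applies for all $s\le\theta$, and adding independent columns cannot increase its bound. At least $l/8$ of the first $l_0/2$ coordinates remain unused.

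\emph{The weak coordinates.} For $2^b\ge l_0$ with $\lambda_{2^b}>0$, let $\delta_b$ be the largest of $\theta/2,\theta/4,\dots$ not exceeding $\lambda_{2^b}$, and call $|I_b|\delta_b$ the mass of $I_b$. The total mass is at least $l\theta/8$. Indeed, a single block has this much if its $\delta_b$ equals $\theta/2$. Otherwise $\delta_b\ge\lambda_{2^b}/2$ for all these blocks, and $\sum_b|I_b|\lambda_{2^b}\ge\frac12\sum_{j\ge l}\lambda_j\ge l\theta/2$. With $g=\lfloor l/16\rfloor\ge l/32$, one of the following two cases holds. We say that a coordinate has type $(s,s')$ if these are its variances in groups 1 and 2.

\emph{Case 1: the blocks of mass at least $\theta$ have total mass at least $g\theta$.} Their masses are multiples of $\theta$. Choose $g$ disjoint sets, each consisting of $\theta/\delta_b$ coordinates of a single block $I_b$. Under the null, give these coordinates type $(\delta_b,\delta_b)$.

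Let $J$ index group 1, and consider two coordinates of type $(s,\delta_b)$ with $\delta_b\le s\le\theta/2$. By Lemma~\ref{lem:mask}, making their columns equal on $J$ moves the Gram law by at most $Cns^2/\cF^2$. A rotation by $45$ degrees preserves the Gram matrix and turns them into independent columns of types $(2s,\delta_b)$ and $(0,\delta_b)$. Repeat this for $s=\delta_b,2\delta_b,\dots,\theta/2$, with $\theta/(2s)$ mergers per set at level $s$. Each set ends with one coordinate of type $(\theta,\delta_b)$. The resulting alternative has $\|\Delta\|_{(k)}\ge g\theta/2$, and its Gram law is within distance $Cgn\theta^2/\cF^2\le Cc_1^2$ of the null.

\emph{Case 2: the blocks of mass less than $\theta$ have total mass at least $g\theta$.} Keep only these blocks, and shrink their $\delta_b$ so that the total mass equals $g\theta$. Then $\sum_b|I_b|\delta_b^2\le\sum_b\theta^2/|I_b|\le4\theta^2/l_0$. Under the null, give the coordinates of $I_b$ type $(\delta_b,\delta_b)$. Under the alternative, give them type $(0,\delta_b)$, and give $g$ unused coordinates type $(\theta,0)$. Thus $\|\Delta\|_{(k)}\ge g\theta$.

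Consider a column with variance $s\le\theta$ on a set $J$ of rows and zero elsewhere. By Lemma~\ref{lem:mask}, it can be replaced by two independent columns of variance $s/2$ at a cost of $C|J|s^2/\cF^2$ in distance. On iterating, the costs of successive rounds decrease geometrically, and the contribution to the Gram matrix converges in probability to $s\diag(1_J)$. By lower semicontinuity, the contribution of the column can be replaced by this deterministic matrix at a cost of $C|J|s^2/\cF^2$. Doing so for all columns outside the shared component turns both Gram matrices into $\Gamma+g\theta I$. As $n_+\le l_0$, the total cost is at most $C(n_+\theta^2/l_0+gn\theta^2)/\cF^2\le Cc_1^2$.

In both cases $0\ne\Sigma_2\preceq\Lambda$, so $\Sigma_2\in\mathcal C(\lambda)$. For small $c_1$ we conclude that $\epsilon_k^*\ge g\theta/2\ge c\mu$. Maximizing over $l$ gives $\epsilon_k^*\ge cM_k(CN)$. \hfill$\square$

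\subsection{Proof of Corollary~\ref{cor:trace}}

If $\sum_j\lambda_j\le1$, then $j\lambda_j\le1$, so $h_k\le1$ and $F_x^2\le1/x$. Hence $r_k\le2/\sqrt n$ and $M_k(x)\le\min\{1,\sqrt{k/(nx)}\}$. The upper bounds follow because the test does not depend on $\lambda$.

The spectrum $(1,0,\dots,0)$ gives the lower bound $c/\sqrt n$, even for a known baseline. Let $x=\lceil CN\rceil$, with $C$ as on the left of \eqref{eq:main}. If $k<8x$, that bound suffices. Otherwise take $\lambda_j=1/(4x)$ for $j\le2x$, $\lambda_j=1/(2k)$ for $2x<j\le k$, and $\lambda_j=0$ for $j>k$. Then $F_x^2\ge1/(16x)$, and $l=\lceil k/2\rceil$ has $\sum_{j\ge l}\lambda_j\ge1/4$. Thus $M_k(x)\ge c\min\{1,\sqrt{k/(nN)}\}$. \hfill$\square$

\end{document}
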